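# Mutual Information Neural Estimation Without Weight Constraints: A Sharp Consistency Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Mutual Information Neural Estimator (MINE) is strongly consistent for every distribution on Euclidean space, with no bound on the weights or the output of its network. For ReLU networks of fixed depth with $d_n\to\infty$ parameters, this holds if and only if $d_n\log n=o(n)$. We also find the threshold for networks of bounded width, and for networks whose depth is at most polynomial in their width. The main tool is a distribution-free inequality showing that MINE overfits by at most its complexity divided by $n$. When a $d$-parameter family bounded by $M$ approximates the mutual information, the inequality gives the sample complexity $\widetilde O(M^2/\epsilon^2+(d+e^{2M})/\epsilon)$, in place of $\widetilde O(e^{O(M)}d/\epsilon^2)$. All three terms are necessary for MINE.

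## 1 Introduction

The dependence between two random vectors $X$ and $Z$ is measured by their mutual information,
$$I=D_{KL}(P_{XZ}\,\|\,P_X\otimes P_Z).$$
Belghazi et al. (2018) proposed to estimate it by maximizing an empirical Donsker–Varadhan objective over a neural network. Their main theorem is that this estimator, MINE, is strongly consistent. It assumes a compact domain, densities and a compact parameter set. The network is chosen as a function of the unknown distribution and of the accuracy. They also state a sample complexity bound, whose dependence on the output bound $M$ should be exponential (McAllester and Stratos, 2020).

Later analyses also constrain the network. Birrell et al. (2021) prove consistency of Rényi divergence estimators on noncompact domains, again for a network size that depends on the distribution and the accuracy. Sreekumar and Goldfeld (2022) obtain the error $O(w^{-1/2}+n^{-1/2})$ for shallow networks with $w$ units and bounded weights, under a smoothness condition. Kim et al. (2026) prove a bound of order $e^{O(M)}d/\epsilon^2$ for the Rényi objective, and show that $d/\epsilon^2$ samples are needed to estimate that objective uniformly over the parameters.

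These analyses rest on uniform convergence of the objective, which fails for unconstrained networks. We instead compare the maximized objective with the sample average of the true log density ratio. Our contributions are the following.

- We bound the overfitting of MINE for every distribution and for unbounded networks (Theorem 1).
- We show that one sequence of unconstrained networks is strongly consistent for all distributions, including singular ones and those with $I=\infty$. We determine how fast the networks may grow (Theorem 2).
- When the network approximates $I$, we reduce the cost of its $d$ parameters from $e^{O(M)}d/\epsilon^2$ to $d/\epsilon$ samples, up to logarithms, and we prove matching lower bounds (Theorem 3 and Proposition 4).
- We prove a central limit theorem for MINE with a growing network (Corollary 5).

The results concern the supremum that defines MINE. We do not analyze the optimizer that searches for it.

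## 2 Background

### 2.1 Mutual information

Let $P$ be the law of $(X,Z)$ on a product of Borel sets $\mathcal X\times\mathcal Z\subseteq\mathbb R^D$, and let $Q=P_X\otimes P_Z$. We write $\mu f=\int f\,d\mu$. The letters $c,C$ denote positive constants that may change from line to line.

Let $r$ be the density of the absolutely continuous part of $P$ with respect to $Q$. Set $r=\infty$ on a $Q$-null set that carries the singular part. Then $I=P\log r\in[0,\infty]$.

### 2.2 The Donsker–Varadhan representation

A *critic* is a measurable function $T:\mathcal X\times\mathcal Z\to\mathbb R$. For bounded $T$, put
$$V(T)=PT-\log Qe^T .$$
Then $V(T)\le I$, and the supremum of $V$ over bounded continuous critics equals $I$ (Dupuis and Ellis, 1997, Lemma 1.4.3). For a family $\mathcal F$ of bounded critics, $I_{\mathcal F}=\sup_{\mathcal F}V$ is its *neural information measure*.

## 3 MINE with unconstrained networks

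### 3.1 Method

Given $n\ge2$ independent pairs $(X_i,Z_i)\sim P$, let
$$P_n=\frac1n\sum_i\delta_{(X_i,Z_i)},\qquad Q_n=\frac1{n^2}\sum_{i,j}\delta_{(X_i,Z_j)} .$$

**Definition 1** (MINE; Belghazi et al., 2018, Definition 3.1).
$$\hat I_n=\sup_{T\in\mathcal F}\hat V_n(T),\qquad \hat V_n(T)=P_nT-\log Q_ne^T .$$

We assume that $\mathcal F$ has a countable pointwise dense subset, as neural networks do. Both $V$ and $\hat V_n$ are unchanged by adding a constant to $T$, and both are 2-Lipschitz in the uniform norm. Since $Q_n\ge P_n/n$, Jensen's inequality gives $\hat I_n\le\log n$.

We measure the size of $\mathcal F$ after clipping. The clipping enters only the analysis. Write $[u]_n=\min\{\max\{u,-\log n\},2\log n\}$.

**Definition 2** (complexity). Let $N$ be the least integer with the following property. For every set $S$ of at most $n^3$ points, there are $N$ functions on $S$ such that each $[T-s]_n$, with $T\in\mathcal F$ and $s\in\mathbb R$, is within $1/n$ of one of them uniformly on $S$. We set $\Gamma_n=\log N$.

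### 3.2 Bounding the overfitting

An oracle that knew $r$ could estimate $I$ by
$$J_n=\frac1n\sum_{i=1}^n\log\min\{r(X_i,Z_i),\,n^2\}.$$
MINE can exceed this value only slightly.

**Theorem 1.** *For every $P$, every $\mathcal F$ and every $n\ge2$,*
$$\mathbb E\exp\{n(\hat I_n-J_n)\}\le e^{\Gamma_n+5}.$$
*Hence, for $t>0$, we have $\hat I_n\le J_n+(\Gamma_n+5+t)/n$ with probability at least $1-e^{-t}$.*

**Related works.** The proof passes through the InfoNCE objective (van den Oord et al., 2018), whose expectation at a fixed critic is at most $I$ (Poole et al., 2019). Bounding a maximized likelihood by its total mass is an idea of Shtarkov (1987). The ghost sample of size $n^2$ is a device of Devroye (1982).

### 3.3 Theoretical properties

Proofs of all results are in the Appendix.

#### 3.3.1 Consistency

**Definition 3.** MINE with families $\mathcal F_n$ is *universally strongly consistent* if $\hat I_n\to I$ almost surely for every Borel law $P$ on $\mathbb R^D$.

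Let $\mathcal R(w,H)$ be the set of functions computed by fully connected ReLU networks with $H$ hidden layers of width $w$ and arbitrary real weights and biases. The number of parameters is
$$d=(D+2)w+1+(H-1)w(w+1).$$
The first lemma below controls the approximation error. The second, together with Theorem 1, controls the estimation error.

**Lemma 1** (approximation). *For every $P$, $I$ is the supremum of $V(T)$ over bounded functions $T$ computed by ReLU networks with one hidden layer.*

**Lemma 2** (estimation).

*(a) For $\mathcal F=\mathcal R(w,H)$, we have $\Gamma_n\le Cd\min\{H\log(nwH),\ wH+\log n\}$, with $C$ absolute.*

*(b) If $\mathcal F$ is closed under adding constants and has pseudo-dimension $v$, then $\Gamma_n\le7v\log n$.*

*(c) Suppose $\mathcal F=\{T_\theta\}$, where $\theta\in\mathbb R^d$, $\|\theta\|\le K$, $|T_\theta|\le M$, and $T_\theta$ is $L$-Lipschitz in $\theta$. Then*
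$$\Gamma_n\le d\log(1+4KLn)+\log(2+2Mn+3n\log n).$$

**Theorem 2.** *Let $\mathcal F_n=\mathcal R(w_n,H_n)$ have $d_n$ parameters, where $w_n\ge\max\{2D+3,243\}$ and $w_nH_n\to\infty$.*

*(i) If $d_nH_n\min\{w_n,\log n\}=o(n)$, then MINE is universally strongly consistent.*

*(ii) If $d_nH_n\log w_n\ne o(n)$, then $\hat I_n$ does not converge in probability to $I=0$ when $(X,Z)$ is uniform on $[0,1]^D$.*

*Consequently, if $w_n$ is bounded, or if $H_n\le w_n^A$ for a constant $A$, then MINE is universally strongly consistent if and only if*
$$d_nH_n\log w_n=o(n).$$
*For bounded depth, this condition is $d_n\log n=o(n)$.*

For the remaining architectures, conditions (i) and (ii) differ by at most a factor $\log n$. We do not close this gap. A similar gap appears in the approximation theory of the same networks (Shen et al., 2022).

#### 3.3.2 Sample complexity

Belghazi et al. study sample complexity in the regime where $I_{\mathcal F}$ approximates $I$ well. Part (a) below treats that regime, and it needs only one bounded critic. Part (b) is the usual uniform convergence bound with the correct dependence on $M$. It covers the remaining case.

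**Theorem 3.** *Let $M\ge1$, $\delta\in(0,1)$ and $t=\log(10/\delta)$.*

*(a) Suppose some $T\in\mathcal F$ satisfies $|T|\le M$ and $I-V(T)\le\alpha<\infty$. With probability at least $1-\delta$,*
$$|\hat I_n-I|\le3\alpha+6M\sqrt{\frac tn}+\frac{\Gamma_n+20e^{2M}t+5t\log n}{n}.$$
*For a family of bounded critics, the same bound holds for $|\hat I_n-I_{\mathcal F}|$.*

*(b) Suppose $|T|\le M$ for all $T\in\mathcal F$, and $\mathcal F$ contains a $1/n$-net of size $N$ in the uniform norm. There is an absolute $C$ such that, if $0<\epsilon\le1$ and $n\ge Ce^{2M}(t+\log N)/\epsilon^2$, then $|\hat I_n-I_{\mathcal F}|\le\epsilon$ with probability at least $1-\delta$.*

Consider the Lipschitz families of Lemma 2(c), and suppose $I-I_{\mathcal F}<\epsilon/4$. Part (a) gives accuracy $\epsilon$ from
$$n=\widetilde O\!\left(\frac{M^2}{\epsilon^2}+\frac d\epsilon+\frac{e^{2M}}\epsilon\right)\tag{1}$$
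samples, where $\widetilde O$ hides logarithmic factors, including $\log(1/\delta)$. By Lemma 2(a), the bound (1) also holds for unconstrained networks of fixed depth. There $M$ bounds a single critic with $I-V(T)\le\epsilon/4$, and $K$ and $L$ play no role.

## 4 Comparison with lower bounds

Call an estimator *accurate* if its error is at most $\epsilon$ with probability at least $3/4$.

**Proposition 4.** *Let $0<\epsilon\le1/24$ and $N\ge2$.*

*(a) There is a family of $N+1$ critics bounded by $1$ such that any estimator of $I$ that is accurate whenever $I_{\mathcal F}=I$ needs $n\ge(\log N)/(6\epsilon)$.*

*(b) For $M\ge2$, there is a family of $N$ critics bounded by $M$ such that any estimator of $I_{\mathcal F}$ that is accurate for all $P$ needs $n\ge e^{2M}(\log N)/(288\epsilon^2)$.*

*(c) Let $M=\frac12\log(k+1)$, where $k$ is a sufficiently large integer. There are a law $P$ and a critic $T$, with $|T|\le M$ and $V(T)=I$, such that MINE with $\mathcal F=\{T\}$ is accurate only if $n\ge c(M^2/\epsilon^2+e^{2M}/\epsilon)$. Here $c$ is absolute.*

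A family of $2^d$ bounded critics can be indexed by $\{0,1\}^d$, which puts these examples in the setting of Lemma 2(c). Thus (a) and (c) show that (1) is the worst-case sample complexity of MINE in its regime, up to logarithms. Part (b) shows that without the approximation assumption, no estimator improves on Theorem 3(b) at constant confidence.

Subtracting $M$ from the critics changes nothing and makes $e^T\le1$. So an additional bound on $e^T$ does not remove the exponential term.

## 5 Applications

### 5.1 A central limit theorem

**Corollary 5.** *Suppose $\log r$ is bounded and $\Gamma_n=o(\sqrt n)$. Suppose there are uniformly bounded $T_n\in\mathcal F_n$ with $\|T_n-\log r\|_{L^2(P)}=o(n^{-1/4})$. Then $\hat I_n=P_n\log r+o_P(n^{-1/2})$, and so*
$$\sqrt n\,(\hat I_n-I)\Rightarrow\mathcal N\big(0,\operatorname{Var}_P(\log r)\big).$$
*In particular, suppose $\mathcal X\times\mathcal Z\subseteq[-1,1]^D$ and $\log r(y)=\int e^{i\omega\cdot y}\hat f(\omega)\,d\omega$ with $\int(1+\|\omega\|_1^2)|\hat f(\omega)|\,d\omega<\infty$. Then the conclusion holds for $\mathcal F_n=\mathcal R(\lceil\sqrt n/\log^2n\rceil,1)$.*

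**Related works.** Under a spectral condition of this kind, Sreekumar and Goldfeld (2022) obtain the rate $n^{-1/2}$ using order $n$ units with constrained weights. Corollary 5 uses $o(\sqrt n)$ unconstrained units and shows that MINE agrees with the oracle to first order. Nguyen et al. (2010) give rates for two-sample variational estimators under envelope and bracketing conditions. Keziou and Regnault (2017) derive limit laws for fixed parametric models of $r$.

### 5.2 Minibatches

Evaluating $\hat V_n$ takes $n^2$ calls to the network. To reduce this to $O(nb)$, partition the indices in advance into blocks with sizes between $b$ and $2b$. Let $A_i$ be the block containing $i$, and replace $Q_n$ by
$$\frac1n\sum_i\frac1{|A_i|}\sum_{j\in A_i}\delta_{(X_i,Z_j)}.$$

**Corollary 6.** *Theorem 1 holds for this estimator. Theorem 2(i) holds as well if $b=b_n\to\infty$.*

The pairs with $j=i$ must be kept. If they are dropped and the data are uniform, three ReLU units can place an arbitrarily tall spike on $(X_1,Z_1)$ and on no other pair in use. The supremum is then $+\infty$.

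## 6 Conclusion

MINE, defined with the product of the empirical marginals, needs no weight constraint or distributional assumption to be strongly consistent. It needs a limit on the size of the network, which at fixed depth is exactly $o(n/\log n)$ parameters. When the network approximates the mutual information, its size and its output range contribute additively to the sample complexity.

## Appendix: Proofs

### A.1 The overfitting bound

**Proof of Theorem 1.** In Steps 1 and 2, fix $z_1,\dots,z_n$ and regard $\hat V_n(T)$ and $\hat I_n$ as functions of $(x_1,\dots,x_n)$. Let $\nu$ be any probability measure on $\mathcal X$.

*Step 1: one critic.* Put
$$\rho_i(x)=\frac{e^{T(x,z_i)}}{\frac1n\sum_je^{T(x,z_j)}},\qquad\text{so that}\quad\sum_i\rho_i(x)=n .$$
The AM–GM inequality gives $\prod_i\big(\frac1n\sum_je^{T(x_i,z_j)}\big)\le(Q_ne^T)^n$. Hence $e^{n\hat V_n(T)}\le\prod_i\rho_i(x_i)$. Integrating and applying AM–GM again,
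$$\int e^{n\hat V_n(T)}\,d\nu^{\otimes n}\le\prod_i\nu\rho_i\le\Big(\frac1n\sum_i\nu\rho_i\Big)^n=1.\tag{2}$$

*Step 2: the whole family.* Let $F=e^{n\hat I_n}$. We claim that
$$\int F\,d\nu^{\otimes n}\le2e^{\Gamma_n+3}.\tag{3}$$
Draw $\xi_1,\dots,\xi_m$ independently from $\nu$, with $m=n^2$, and let $\hat\nu$ be their empirical measure. Among the $m^n$ tuples of indices, a fraction at least $1-\binom n2/m\ge\frac12$ have distinct entries. Each such tuple selects a vector with law $\nu^{\otimes n}$. Since $F\ge0$,
$$\int F\,d\nu^{\otimes n}\le2\,\mathbb E_\xi\int F\,d\hat\nu^{\otimes n}.$$

Fix $\xi$. Let $\mathcal N$ be the set of $e^{\Gamma_n}$ functions given by Definition 2 for $S=\{\xi_a\}\times\{z_j\}$. Take any $x_1,\dots,x_n\in\{\xi_a\}$ and any $T\in\mathcal F$, and let $s=\log Q_ne^T$.

Each pair $(x_i,z_j)$ has $Q_n$-mass at least $n^{-2}$, so $T-s\le2\log n$ on these pairs. Therefore, on these pairs,
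$$[T-s]_n\ge T-s,\qquad e^{[T-s]_n}\le e^{T-s}+1/n .$$
It follows that $\hat V_n([T-s]_n)\ge\hat V_n(T)-1/n$. Passing to a member of $\mathcal N$ loses at most another $2/n$. Thus
$$F\le e^3\sum_{f\in\mathcal N}e^{n\hat V_n(f)}$$
on the support of $\hat\nu^{\otimes n}$. Applying (2) with $\hat\nu$ to each $f$ proves (3).

*Step 3: change of measure.* By considering $\{r\le n^2\}$ and $\{r>n^2\}$ separately, we obtain the inequality of measures
$$\frac{P(dx,dz)}{\min\{r,n^2\}}\le Q(dx,dz)+n^{-2}P(dx,dz)=P_Z(dz)\,\big(P_X+n^{-2}P_{X|z}\big)(dx).$$
Given $z_1,\dots,z_n$, each measure $P_X+n^{-2}P_{X|z_i}$ is dominated by the single measure $P_X+n^{-2}\sum_jP_{X|z_j}$, which has mass $1+1/n$. Apply (3) to its normalization and integrate over $P_Z^{\otimes n}$. This gives
$$\mathbb E\,e^{n(\hat I_n-J_n)}\le(1+1/n)^n\cdot2e^{\Gamma_n+3}\le e^{\Gamma_n+5}.$$
The tail bound follows from Markov's inequality. ∎

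### A.2 Consistency proofs

**Proof of Lemma 1.** The functional $V$ is continuous under uniformly bounded pointwise convergence. So it suffices to pass from bounded continuous functions to bounded networks by a chain of such limits.

A bounded continuous function is such a limit of compactly supported continuous functions. Each of these is such a limit of its periodic extensions from growing cubes. A continuous periodic function is a uniform limit of trigonometric polynomials $\sum_ka_k\cos(\omega_k\cdot y+b_k)$.

Finally, $\cos$ is a pointwise limit of continuous piecewise linear functions that have finitely many pieces and are bounded by $1$. Substituting these into a trigonometric polynomial gives ReLU networks with one hidden layer, all bounded by $\sum_k|a_k|$. ∎

**Proof of Lemma 2.** In (a) and (b) the family is closed under shifts, so we may take $s=0$. Consider the levels $\lambda_k=-\log n+k/n$ for integers $0\le k\le3n\log n$. There are at most $2n^2$ of them.

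Associate to $T$ the binary vector $(\mathbf 1\{T(y)>\lambda_k\})_{y\in S,\,k}$, whose length is at most $2n^5$. If two critics have the same vector, their clipped versions are within $1/n$ on $S$. So it suffices to count these vectors.

(b) Sauer's lemma bounds their number by $(2n^5+1)^v\le n^{7v}$.

(a) Any $m\ge d$ polynomials of degree at most $\Delta$ in $d$ variables produce at most $2(2em\Delta/d)^d$ vectors $(\mathbf 1\{p_i>0\})_i$ (Anthony and Bartlett, 1999, Theorem 8.3). After padding if $m<d$, the count is at most $(11m\Delta)^d$ for every $m\ge1$.

First count layer by layer, as in Bartlett et al. (2019). Once the activation patterns on $S$ in the layers before layer $h$ are fixed, the preactivations in layer $h$ are polynomials of degree at most $h$ in the parameters. The number of vectors is therefore at most
$$(11n^3wH)^{dH}\big(22n^5(H+1)\big)^d .$$

Next count as in Goldberg and Jerrum (1995). For each point of $S$ and each of the $2^{wH}$ activation patterns, list the polynomials that give the preactivations and the output minus each level. There are at most $2^{wH}(n^3wH+2n^5)$ of them, each of degree at most $H+1$, and their signs determine the vector. Taking logarithms of the two counts proves (a).

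(c) The parameter set contains a $1/(2Ln)$-net of size at most $(1+4KLn)^d$. Shifts outside $[-M-2\log n,\,M+\log n]$ produce no new clipped functions. That interval has a $1/(2n)$-net of size at most $2+2Mn+3n\log n$. The product of the two nets gives the cover. ∎

**Proof of Theorem 2.** We drop the subscripts on $w,H,d$, write $\sigma$ for the ReLU, and note that $w\le d\le2w^2H$.

*Part (i), upper limit.* The hypothesis gives $wH\le n$ for large $n$. If $w\ge\log n$, the first bound of Lemma 2(a) is $o(n)$. If $w<\log n$, then $dwH=o(n)$ and $d^2\le2w\cdot dwH=o(n\log n)$, so the second bound is $o(n)$. Hence $\Gamma_n=o(n)$.

Theorem 1 with $t=2\log n$ and the Borel–Cantelli lemma give $\limsup(\hat I_n-J_n)\le0$ almost surely. If $I<\infty$, then $J_n\le P_n\log r\to I$ almost surely. So $\limsup\hat I_n\le I$, which is trivially true as well when $I=\infty$.

*Part (i), lower limit.* Fix a bounded network $T$ with one hidden layer of $k$ units. For large $n$, either $w\ge k$ or $H\ge k$.

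- If $w\ge k$, compute the units in the first layer and carry the result forward using $u=\sigma(u)-\sigma(-u)$.
- If $H\ge k$, compute one unit per layer, with $2D$ units carrying the input and two carrying the partial sum.

In both cases $T\in\mathcal F_n$.

The variable $Q_ne^T$ has mean $Qe^T+o(1)$, and it changes by $O(1/n)$ when one pair is replaced. McDiarmid's inequality and Borel–Cantelli give $Q_ne^T\to Qe^T$ almost surely. Thus $\liminf\hat I_n\ge V(T)$. Taking a sequence of such $T$ from Lemma 1 gives $\liminf\hat I_n\ge I$.

*Part (ii).* Pass to a subsequence on which $dH\log w\ge cn$, and on which $H$ is either a constant less than $32$ or always at least $32$. Constants may now depend on $D$ and on the subsequence.

Let $u(x,z)$ be the average of the first coordinate of $x$ and the first coordinate of $z$, and let $u_{ij}=u(X_i,Z_j)$. These $n^2$ numbers are almost surely distinct.

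*Case $H<32$.* Let $k_*=\lfloor w/3\rfloor$ if $H=1$, and $k_*=\lfloor w/3\rfloor^2$ otherwise. Then $k_*\ge cd$ and $4k_*\ge w$. Hence $k_*\log(4k_*)\ge cn$, which gives $k_*\ge cn/\log n$. Let $k=a^2$ be the largest square not exceeding $\min\{k_*,n\}$. Then $k\ge cn/\log n$ too.

Call $u_{11},\dots,u_{kk}$ the *targets*. We build a network $\psi(u)$ that equals $1$ at the targets and $0$ at every other $u_{ij}$. Take $\eta>0$ smaller than every gap between the $u_{ij}$, and define the spike
$$\tau(y)=\big(\sigma(y+\eta)-2\sigma(y)+\sigma(y-\eta)\big)/\eta .$$
For $H=1$, take $\psi(u)=\sum_{i\le k}\tau(u-u_{ii})$.

For $H\ge2$ we use a two-level lookup, as in memorization constructions (Yun et al., 2019). Sort the targets into $a$ consecutive groups of size $a$. Between each two successive groups, remove a short interval that contains no $u_{ij}$. This splits $[0,1]$ into $a$ pieces, one for each group.

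For $l\le a$, let $\kappa_l$ be the continuous function that equals the $l$-th target of the group on each piece and is linear on the removed intervals. All the functions $u-\kappa_l(u)$ are affine combinations of the same $2a-1$ ReLU units. A second layer of $3a$ units computes $\psi(u)=\sum_l\tau(u-\kappa_l(u))$, and further layers carry it forward.

The critic $T=\psi\log n$ has $P_nT=k(\log n)/n$ and $Q_ne^T\le1+k/n$. So, almost surely, $\hat I_n\ge k(\log n-1)/n\ge c$ for large $n$ in the subsequence.

*Case $H\ge32$.* We use Theorem 1.1 of Shen et al. (2022) in dimension one. It states that for positive integers $N,H'$, every $\Lambda$-Lipschitz function on $[0,1]$ is uniformly within
$$\frac{131\Lambda}{N^2H'^2\log_3(N+2)}$$
of a ReLU network with width $81(N+2)$ and $11H'+20$ hidden layers.

Take $N=\lfloor w/81\rfloor-2$ and $H'=\lfloor(H-21)/11\rfloor$. The network then has width at most $w$ and at most $H-1$ hidden layers. The denominator is at least a constant times $w^2H^2\log w$, hence at least $cn$. So the error is at most $1/3$ for $\Lambda=c_1n$, with some fixed $c_1>0$.

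Apply this to $f(u)=\min\{1,\Lambda\min_i|u-u_{ii}|\}$, and call the approximating network $\phi$. Then
$$T=\sigma(3\phi-2)-\sigma(3\phi-1)$$
belongs to $\mathcal F_n$ and takes values in $[-1,0]$. It equals $0$ where $f=0$, and $-1$ where $f=1$. Let $q_n$ be the fraction of pairs $(i,j)$ with $f(u_{ij})=1$. Since $P_nT=0$,
$$\hat I_n\ge-\log\big(1-(1-e^{-1})q_n\big)\ge q_n/2 .$$

For $i=1,2$, the event $|u_{12}-u_{ii}|<1/\Lambda$ has probability at most $4/\Lambda$. The variables $u_{ii}$ with $i\ge3$ have densities at most $2$, and they are independent of each other and of the first two pairs. Hence
$$\mathbb Eq_n\ge(1-1/n)(1-8/\Lambda)(1-4/\Lambda)^{n-2}\longrightarrow e^{-4/c_1}>0 .$$
Since $q_n\le1$, neither $q_n$ nor $\hat I_n$ tends to $0$ in probability.

*The equivalence.* Necessity is (ii). For sufficiency, assume $dH\log w=o(n)$. If $w$ is bounded, (i) applies directly.

Now suppose $H\le w^A$. If $w\le n^{1/(4+4A)}$, then $dH\le2\sqrt n$. Otherwise $\log n\le(4+4A)\log w$. In either case $dH\log n=o(n)$, so (i) applies. Conversely, $dH\log n=o(n)$ forces $w\le n$ eventually and so implies $dH\log w=o(n)$. This gives the form stated for bounded depth. ∎

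### A.3 Sample complexity proof

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Sections 2.7–2.8). If $Y_1,\dots,Y_n$ are i.i.d., $Y_i\le b$ with $b>0$, and $\mathbb EY_i^2\le v$, then their average exceeds $\mathbb EY_1+\sqrt{2vt/n}+bt/(3n)$ with probability at most $e^{-t}$.

For a critic with $|T|\le M$, write
$$B=e^{2M},\qquad g=\frac{e^T}{Qe^T}\le B,\qquad\alpha=I-V(T)=D_{KL}(P\,\|\,gQ).$$
Then
$$\hat V_n(T)-V(T)=(P_n-P)T-\log Q_ng.\tag{4}$$

**Lemma 3.** *For $t\ge1$, with probability at least $1-7e^{-t}$,*
$$|Q_ng-1|\le2\sqrt{2Bt\min\{1,4\alpha\}/n}+16Bt/n .$$

**Proof.** Let $a(x)=P_Zg(x,\cdot)$, $b(z)=P_Xg(\cdot,z)$ and $h=g-a-b+1$. Then $|h|\le2B$, the function $h$ integrates to zero in each argument, and
$$Q_ng-1=P_n(a-1)+P_n(b-1)+Q_nh .$$

By data processing, $P_X(a-1-\log a)=D_{KL}(P_X\|aP_X)\le\alpha$. Also,
$$(a-1)^2\le4B(\sqrt a-1)^2\le4B(a-1-\log a).$$
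Together with $P_Xa^2\le B$, this gives $\operatorname{Var}(a)\le B\min\{1,4\alpha\}$. The same holds for $b$. By Bernstein's inequality, outside an event of probability $4e^{-t}$, each linear term is at most $\sqrt{2Bt\min\{1,4\alpha\}/n}+Bt/n$ in absolute value.

The diagonal contributes at most $2B/n$ to $|Q_nh|$. Let $U$ be the average of $h(X_i,Z_j)$ over $i\ne j$, and let $k=\lfloor n/2\rfloor\ge n/3$. Averaging over pairs of disjoint $k$-sets of indices shows that $U$ is an average of variables distributed as
$$\frac1k\sum_{i\le k}\bar h(X_i),\qquad\text{where}\quad\bar h(x)=\frac1k\sum_{k<j\le2k}h(x,Z_j).$$
Jensen's inequality, the bound $e^y\le y+e^{y^2}$, and Jensen's inequality again give
$$\mathbb Ee^{\lambda U}\le\mathbb E_Z\big(\mathbb E_Xe^{\lambda\bar h(X)/k}\big)^k\le\mathbb E_Z\big(\mathbb E_Xe^{\lambda^2\bar h(X)^2/k^2}\big)^k\le\mathbb E_X\mathbb E_Z\,e^{\lambda^2\bar h(X)^2/k}.$$
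For fixed $x$, the variable $\bar h(x)$ is centered and sub-Gaussian with variance proxy $4B^2/k$. So the last expression is at most $(1-8\lambda^2B^2/k^2)^{-1/2}$, which equals $\sqrt2$ at $\lambda=\pm k/(4B)$. Hence $|U|\le12Bt/n$ outside an event of probability $3e^{-t}$. Adding the bounds proves the lemma. ∎

**Proof of Theorem 3.** (a) We may take $\alpha=I-V(T)$. Combine (4) with Hoeffding's inequality, Lemma 3 and $\log y\le y-1$, and use $2\sqrt{8B\alpha t/n}\le2\alpha+4Bt/n$. With probability at least $1-8e^{-t}$,
$$\hat I_n\ge\hat V_n(T)\ge I-3\alpha-M\sqrt{2t/n}-20Bt/n.\tag{5}$$

For the other direction, let $\ell=\log\min\{r,n^2\}$, so that $J_n=P_n\ell$ and $P\ell\le I$. Put $y=r/g$. We have $\alpha=\int(y\log y-y+1)\,g\,dQ$, with a nonnegative integrand. For $y\ge e^2$ we have $y\log y-y+1\ge\frac12y\log y$. Therefore
$$P\big[\mathbf 1\{y>e^2\}\log y\big]\le2\alpha .$$

We bound $P\ell^2$ on three regions.

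- On $\{r\le1\}$, the contribution is at most $\sup_{0<u\le1}u\log^2u\le1$.
- On $\{r>1,\ y\le e^2\}$, we have $\ell^2\le(2M+2)^2\le16M^2$.
- On $\{r>1,\ y>e^2\}$, we have $0\le\ell\le2M+\min\{2\log n,\log y\}$, so $\ell^2\le8M^2+4\log n\log y$.

Thus $P\ell^2\le17M^2+8\alpha\log n$. Since $\ell\le2\log n$, Bernstein's inequality gives
$$J_n\le I+6M\sqrt{t/n}+\alpha+5t(\log n)/n$$
with probability at least $1-e^{-t}$. By Theorem 1, with probability at least $1-2e^{-t}$,
$$\hat I_n\le I+\alpha+6M\sqrt{t/n}+\frac{\Gamma_n+5+t+5t\log n}{n}.\tag{6}$$
Since $5+t\le20Bt$, the bounds (5) and (6) prove the claim for $I$. They also prove it for $I_{\mathcal F}$, because $I-\alpha\le I_{\mathcal F}\le I$.

(b) Apply Lemma 3 and the two-sided Hoeffding inequality to each member of the net, with $t'=t+\log N$ in place of $t$. The total failure probability is at most $9e^{-t}\le\delta$. Outside this event, $|Q_ng-1|$ and $|(P_n-P)T|$ are $O(\sqrt{Bt'/n})$ throughout the net, and the former is at most $1/2$ if $C$ is large. By (4), $|\hat V_n-V|=O(\sqrt{Bt'/n})$ on the net. Passing to $\mathcal F$ adds at most $4/n$. ∎

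### A.4 Lower bounds

**Proof of Proposition 4.** Parts (a) and (b) use the standard $\chi^2$ bound for mixtures. Let $\mu_1,\dots,\mu_N$ have densities $f_j$ with respect to $\mu_0$, where $\mu_0(f_jf_l)=1+\kappa\mathbf 1\{j=l\}$. Suppose the target under each $\mu_j$ exceeds the target under $\mu_0$ by at least $3\epsilon$.

An accurate estimator then forces the total variation distance between $\mu_0^{\otimes n}$ and $N^{-1}\sum_j\mu_j^{\otimes n}$ to be at least $1/2$. So their $\chi^2$ divergence, which equals $((1+\kappa)^n-1)/N$, is at least $1$. Hence $n\ge(\log N)/\kappa$.

(a) Let $\mu_0$ be uniform on $\{\pm1\}^N\times\{\pm1\}$. Take $f_j(x,z)=1+\gamma x_jz$ with $\gamma^2=6\epsilon\le1/4$, and let $\mathcal F=\{0,\log f_1,\dots,\log f_N\}$. All these laws have uniform marginals and satisfy $I_{\mathcal F}=I$. Under $\mu_0$ we have $I=0$. Under $\mu_j$, Pinsker's inequality gives $I\ge\gamma^2/2=3\epsilon$. Finally, $\kappa=6\epsilon$.

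(b) Let $B=e^{2M}$ and let $Z$ be constant. Under $\mu_0$, let $X$ have $N$ independent Bernoulli$(1/B)$ coordinates. Under $\mu_j$, lower the mean of coordinate $j$ to $(1-12\epsilon)/B$. Take $T_j=2Mx_j-M$.

If coordinate $j$ has mean $p$, then $V(T_j)=2Mp-\log(1+(B-1)p)$. On $[0,1/B]$, the derivative of this expression is at most $2M-(B-1)/2\le-B/4$. So $I_{\mathcal F}$ is larger under $\mu_j$ by at least $3\epsilon$. Here $\kappa=144\epsilon^2/(B-1)\le288\epsilon^2/B$.

(c) Let $X$ and $Z$ be uniform on $\{1,\dots,k\}$, with $r=\frac12+\frac k2\mathbf 1\{x=z\}$. The critic $T=2M\mathbf 1\{x=z\}-M$ differs from $\log r$ by a constant. The number $S$ of indices with $X_i=Z_i$ is binomial with success probability $p=\frac12+\frac1{2k}$. With $R=\sum_{i\ne j}(r(X_i,Z_j)-1)$,
$$\hat I_n-I=2M\Big(\frac Sn-p\Big)-\log\Big(1+\frac{kS-n}{2n^2}+\frac R{n^2}\Big).$$

The function $r-1$ integrates to zero in each argument. So terms of $R$ with different index sets are uncorrelated, and $\mathbb ER^2\le2n^2Q(r-1)^2\le n^2k/2$. For $k\ge1000$, Chebyshev's inequality gives $|R|\le nk/10$ with probability at least $0.95$.

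By the Berry–Esseen theorem, there is an absolute $n_0$ such that, for $n\ge n_0$, the event $0.45n\le S\le np-\sqrt n/10$ has probability at least $0.35$. So with probability at least $0.3$,
$$I-\hat I_n\ge\frac M{5\sqrt n}+\log\Big(1+\frac k{10n}\Big).$$
Accuracy therefore requires $n\ge M^2/(25\epsilon^2)$ and $n\ge k/(20\epsilon)$. For $n<n_0$ and $k$ large, accuracy fails because $\hat I_n\le\log n_0<I-1$. ∎

### A.5 Applications

**Proof of Corollary 5.** For large $n$ we have $J_n=P_n\log r$. So Theorem 1 gives $\hat I_n\le P_n\log r+o_P(n^{-1/2})$.

Let $\Delta_n=T_n-\log r$, and let $g_n$ and $\alpha_n$ correspond to $T_n$ as in A.3. Since the $\Delta_n$ are uniformly bounded,
$$\alpha_n=\log Pe^{\Delta_n}-P\Delta_n\le P(e^{\Delta_n}-1-\Delta_n)=O(P\Delta_n^2)=o(n^{-1/2}).$$
By (4),
$$\hat V_n(T_n)-P_n\log r=-\alpha_n+(P_n-P)\Delta_n-\log Q_ng_n .$$
The second term is $o_P(n^{-1/2})$ by Chebyshev's inequality, and the third is $o_P(n^{-1/2})$ by Lemma 3. As $\hat I_n\ge\hat V_n(T_n)$, the expansion follows. The ordinary central limit theorem gives the limit law.

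Under the spectral condition, Theorem 2 of Klusowski and Barron (2018) approximates $\log r$ uniformly to within $O(m^{-1/2-1/D}\sqrt{\log m})$ by an affine function plus $m$ ReLU units. The affine function costs two more units. With width $\lceil\sqrt n/\log^2n\rceil$, the error is $o(n^{-1/4})$, and Lemma 2(a) gives $\Gamma_n=O(\sqrt n/\log n)$. ∎

**Proof of Corollary 6.** In Step 1 of A.1, use
$$\rho_i(x)=\frac{e^{T(x,z_i)}}{|A_i|^{-1}\sum_{j\in A_i}e^{T(x,z_j)}}.$$
These functions still sum to $n$, and both applications of AM–GM are unchanged. Every pair in use still has mass at least $n^{-2}$, so Steps 2 and 3 apply as written.

In the proof of Theorem 2(i), the mean of $Q_ne^T$ is now $Qe^T+O(1/b_n)$. Replacing one pair still changes it by $O(1/n)$. The rest of that proof is unchanged. ∎
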